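# How Many Surprisal Bins Does a Markov Detector Need? Tight Bounds for Shared Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of mapping every token surprisal to one of $k$ bins before testing which of two sources wrote a text. Following the analysis of SurpMark (Chen & Khisti, 2025), we model the sources as stationary, rapidly mixing first-order Markov chains, here on $[0,1]$. Their separation $\delta$ is a generalized Jensen–Shannon (GJS) divergence with fixed weight. All rates are worst-case over a class of sources.

For kernels that are Lipschitz in total variation, that analysis states a discretization error of $O(1/k)$. We give a counterexample and prove that the correct rate is $\Theta(1/\log k)$. Matching the text length of an unquantized test up to a constant takes $e^{\Theta(1/\delta)}$ bins, against $\Theta(\log(1/\delta))$ for independent data. If the transition densities extend to nonnegative $\beta$-Hölder functions on the plane, $\beta\ge1$, it takes $\Theta(\delta^{-1/\gamma})$ bins, where $\gamma=\min\{\beta,3\}$. Smoothness stops helping at three derivatives because densities may vanish. For these classes, with references of length $N$, the fewest bins that attain the unquantized detection rate at all text lengths up to $N^{\gamma/(\gamma+2)}$ is $\Theta(N^{1/(\gamma+2)})$. By this criterion, SurpMark's $N^{1/5}$ bins are too few for $\beta<3$ and are of the optimal order for every $\beta\ge3$.

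## 1 Introduction

A detector of machine-generated text can use the order in which predictable and surprising tokens occur. SurpMark (Chen & Khisti, 2025) does so by binning token surprisals and comparing the resulting transition counts with human and machine references. Its authors report that, for some generators, almost all of the signal lies in these transitions. Their theory balances a discretization error $O(1/k)$ against an estimation error and recommends $k=\Theta(N^{1/5})$ bins for references of length $N$.

For independent observations, binning is cheap, since one can quantize the likelihood ratio. A Markov chain has a different likelihood ratio for each preceding value, and one partition must serve all of them. We determine the cost of this constraint. Our lower bounds allow bins of any shape, chosen with full knowledge of both sources, followed by any test of the whole binned sequence. They therefore cover higher-order summaries and learned classifiers as well.

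### 1.1 Main Contributions

- Under the Lipschitz assumption used by Chen & Khisti, we refute the $C/k$ bound of their Proposition 3.1 and replace it with the tight worst-case rate $\Theta(1/\log k)$.
- We determine, up to constants, the worst-case text length for every $k\ge6$ and all small $\delta$. We do so for this class and for Hölder classes with $1\le\beta\le3$.
- For every $\beta\ge1$, we determine how many bins are needed to match an unquantized test. The exponent saturates at $\beta=3$, which makes $N^{1/5}$ a floor for the bin count in the sense of Corollary 3.5.

| Sources at separation $\delta$ | Bins needed for text length $O(1/\delta)$ |
|---|---|
| Independent (Bhatt et al., 2021; Pensia et al., 2022) | $\Theta(\log(1/\delta))$ |
| Markov, Lipschitz in total variation | $e^{\Theta(1/\delta)}$ |
| Markov, $\beta$-Hölder, $1\le\beta\le3$ | $\Theta(\delta^{-1/\beta})$ |
| Markov, $\beta$-Hölder, $\beta\ge3$ | $\Theta(\delta^{-1/3})$ |

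### 1.2 Related Work

Earlier guarantees for quantization are either additive or multiplicative. On the additive side, Pillutla et al. (2023) obtain error $O(1/k)$ for a bounded $f$-divergence between one pair of distributions. Kartowsky & Tal (2017) find the optimal power law for channels with a fixed input alphabet. For dependent data, Villard & Bianchi (2011) show that scalar quantization costs order $k^{-2}$ in the error exponent. They treat a fixed pair of mixing processes whose log-densities have bounded third derivatives, and let $k\to\infty$. Our bounds are uniform in $k$ and in the sources, and they allow rare transitions.

On the multiplicative side, Bhatt et al. (2021), Pensia et al. (2022) and Kazemi et al. (2025) bound the fraction of a divergence that survives quantization of independent samples. Proposition 4 of Bhatt et al. uses many independent bits to defeat every small quantizer. It is the closest precedent for our digit pattern, but it concerns a large label alphabet and has no regularity constraint. Ingster's inequality says that histograms keep a constant fraction of an $L^2$ distance, up to $O(k^{-\beta})$, for every smoothness $\beta$ (see Gerber et al., 2023, Lemma 3). Theorem 3.3 is a Hellinger-type analogue, which saturates at $\beta=3$. Zeros are a known obstruction to the regularity of square roots (Ray & Schmidt-Hieber, 2017).

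We borrow four further tools. The entropy argument of Lemma A.1 is the one used for random access codes (Nayak, 1999). The union bound for our sign pattern parallels that for graphon estimation (Gao et al., 2015). Our upper bounds use the test of Suresh (2021). The lower bound on reference length is a standard collision argument in the framework of Gerber & Polyanskiy (2024).

## 2 Hard Sources: Detailed Methodology

This section sets up the model and builds the sources behind the lower bounds.

**Sources and Quantizers.** A source is a stationary Markov chain $s_0,s_1,\dots$ on $[0,1]$ whose kernel satisfies $\mathrm{TV}(S(\cdot|x),S(\cdot|x'))\le1/2$ for all $x,x'$. The machine source $P$ has kernel $S_P$, stationary law $\rho_P$ and pair law $\mu_P=\rho_P\otimes S_P$.

A quantizer is a Borel map $q_k:[0,1]\to[k]$, and we put $a_i=q_k(s_i)$. It is an *interval quantizer* if its bins are intervals, as with $k$-means. We write $\nu_P=\pi_P\otimes M_P$ for the law of $(a_0,a_1)$. On a bin of probability zero, $M_P(\cdot|a)$ is the quantized row of any point in that bin. The same notation applies to the human source $Q$.

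**Separation.** Fix $\alpha>0$ and put $w=\alpha/(1+\alpha)$. Then $\mathrm{GJS}(\mu,\mu')=w\,\mathrm{KL}(\mu\|\bar\mu)+(1-w)\,\mathrm{KL}(\mu'\|\bar\mu)$, where $\bar\mu=w\mu+(1-w)\mu'$. As in Chen & Khisti, rows are aggregated by

$$\mathcal D(S_P,S_Q)=\int \mathrm{GJS}\big(S_P(\cdot|x),S_Q(\cdot|x)\big)\,\rho_Q(dx),$$

and $\mathcal D(M_P,M_Q)$ is defined likewise with weights $\pi_Q$. We also use the triangular discrimination $T(\mu,\mu')=\int (d\mu-d\mu')^2/(d\mu+d\mu')$, which is within constant factors of GJS.

**Regularity Classes.** A pair of sources belongs to $\mathcal C_{\rm TV}$ if both kernels satisfy

$$\mathrm{TV}(S(\cdot|x),S(\cdot|x'))\le L|x-x'|.$$

This is the assumption in Chen & Khisti's proof of their Proposition 3.1.

For $\beta\ge1$, a pair belongs to $\mathcal C_\beta$ if both kernels have densities $S(y|x)$ that extend to nonnegative functions on $\mathbb R^2$ of $\beta$-Hölder norm at most $L$. That is, the derivatives up to order $r=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$.

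**Text Length.** A test *succeeds* if both of its error probabilities are at most $1/4$. Let $n(P,Q,q_k)$ be the least $n$ for which some test of $a_0,\dots,a_n$ succeeds. Define

$$n^*(\mathcal C,\delta,k)=\sup_{\substack{(P,Q)\in\mathcal C\\ \mathcal D(S_P,S_Q)\ge\delta}}\ \inf_{q_k}\ n(P,Q,q_k).$$

Restricting the infimum to interval quantizers defines $n^*_{\rm int}$.

**Planting a Pattern in the Transitions.** Let $A=[0,\frac1{16})$ and $B=[\frac1{16},\frac18)$. Fix a smooth $u:\mathbb R\to[-1,1]$ with $u=1$ on $(-\infty,\frac18]$, $u=0$ on $[\frac14,\frac34]$ and $u(1-x)=-u(x)$.

A *pattern* consists of a number $t\in(0,1]$ and functions $G_P,G_Q:[0,1]^2\to[-1,1]$ whose row and column integrals vanish. For $\bullet\in\{P,Q\}$, let $g_\bullet(x,y)=G_\bullet(16x,16y-1)$ on $A\times B$, and $g_\bullet=0$ elsewhere. Set

$$W(x,y)=1-(1-t)u(x)u(y),\qquad S_\bullet(y|x)=W(x,y)\big(1+g_\bullet(x,y)\big).\tag{1}$$

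Since $W=t$ on $A\times B$, we have $S_\bullet=W+tg_\bullet$. Both kernels are doubly stochastic, so both stationary laws are uniform. The mixing condition holds because $S_\bullet(y|x)\ge1-|u(y)|$.

**Three Patterns.** Fix a nonzero smooth $\phi$ with compact support in $(0,1)$, $|\phi|\le1$ and $\int\phi=0$. For $i\in[m]$, put $\phi_i(\xi)=\phi(m\xi-i+1)$. Let $r_i(y)=(-1)^{\lfloor2^iy\rfloor}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $\frac12$-periodic, zero near $0$, and equal to one on $[\frac18,\frac38]$.

- The *digit pattern* makes different rows depend on different binary digits. For an integer $\ell\ge0$,
$$t=1/m,\qquad G_Q=0,\qquad G_P(\xi,\zeta)=\sum_{i\le m}\phi_i(\xi)\,r_{i+\ell}(\zeta).$$
- The *sign pattern* is a smoothed matrix $\omega\in\{\pm1\}^{m\times m}$:
$$t=m^{-\beta},\qquad G_Q=0,\qquad G_P(\xi,\zeta)=\sum_{i,j\le m}\omega_{ij}\phi_i(\xi)\phi_j(\zeta).$$
- The *valley pattern* hides the signal along a diagonal on which one density vanishes. For $0<\eta\le1/100$,
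$$t=1,\qquad G_Q(\xi,\zeta)=-\chi(\xi)\chi(\zeta)\cos2\pi(\xi-\zeta),\qquad G_P=(1-\eta)G_Q.$$

## 3 Analysis

**Scope of the Bounds.** Throughout, $L$ is a fixed constant, large enough in terms of $\beta$, and $\gamma=\min\{\beta,3\}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,L$. All proofs are in Appendix A.

### 3.1 Discretization Error Under the Lipschitz Assumption

Chen & Khisti derive their $C/k$ bound by applying the result of Pillutla et al. (2023) to each row. That result supplies a partition that depends on the row. The following example shows that no common partition works, even if $C$ may depend on the sources.

**Example 3.1.** *Let*

$$S_Q(y|x)=1,\qquad S_P(y|x)=1+\frac14\sum_{i\ge1}\frac{\sin(2\pi ix)\,r_i(y)}{i^2}.$$

*This pair lies in $\mathcal C_{\rm TV}$, has uniform stationary laws, and has densities in $[\frac12,\frac32]$. For every $k\ge2$ and every quantizer,*

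$$\mathcal D(S_P,S_Q)-\mathcal D(M_P,M_Q)\gtrsim(\log k)^{-3}.$$

*The same holds, with a constant depending on $f$, for every row-aggregated $f$-divergence whose generator has a continuous positive second derivative.*

For GJS, we can identify the worst case over the class.

**Theorem 3.2.** *For $k\ge2$,*

$$\sup_{(P,Q)\in\mathcal C_{\rm TV}}\ \inf_{q_k}\ \big|\mathcal D(S_P,S_Q)-\mathcal D(M_P,M_Q)\big|\asymp\frac1{\log k}.$$

### 3.2 Saturation for Smooth Kernels

With smoothness in both variables, equal-width bins keep a constant fraction of the divergence, up to a polynomially small remainder.

**Theorem 3.3.** *There is an absolute integer $K$ with the following property. For $\beta\ge1$, every pair in $\mathcal C_\beta$ and every multiple $k$ of $K$, equal-width bins satisfy*

$$T(\nu_P,\nu_Q)\ge c\,T(\mu_P,\mu_Q)-Ck^{-\gamma},$$

*with constants $c,C>0$. The exponent $\gamma$ cannot be increased, even with other constants and with arbitrary bins tailored to the pair.*

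The valley pattern explains the number three. Its derivatives are bounded uniformly in $\eta$, yet it carries divergence of order $\eta^{3/2}$ in a diagonal strip of width $\eta^{1/2}$. A product of two partitions needs order $\eta^{-1/2}$ bins to resolve that strip.

### 3.3 Bin Count–Text Length Tradeoff

**Theorem 3.4.** *Let $k\ge6$, let $\delta>0$ be at most a sufficiently small constant, and put $\kappa=\delta^{-1/\gamma}$.*

*(a) For $\mathcal C_{\rm TV}$,*
$$n^*\asymp\frac1\delta+\frac1{\delta^2\log k},\qquad n^*_{\rm int}=\infty.$$

*(b) For $\mathcal C_\beta$ with $1\le\beta\le3$,*
$$n^*\asymp\frac1\delta\Big(1+\frac{\kappa^2}{\kappa\log k+k^2}\Big),\qquad n^*_{\rm int}\asymp\frac1\delta\Big(1+\frac{\kappa^2}{k^2}\Big).$$

*(c) For $\mathcal C_\beta$ with $\beta>3$,*
$$\frac1\delta\Big(1+\frac\kappa k\Big)\lesssim n^*\le n^*_{\rm int}\lesssim\frac1\delta\Big(1+\frac{\kappa^2}{k^2}\Big).$$

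*Without quantization, the worst-case length is $\Theta(1/\delta)$ in each class.*

The Markov rows of the table in Section 1.1 follow. For Lipschitz densities and a fixed bin count such as $k=7$, the best quantizer squares the worst-case text length, and the best interval quantizer cubes it.

### 3.4 Bin Count–Reference Length Tradeoff

A *reference-based detector* does not know the kernels. It receives one trajectory of $N$ transitions from each source, independent of each other and of the test text. By Theorem 3.4, the best separation it could handle uniformly at length $n$ is of order $1/n$.

**Corollary 3.5.** *Consider $\mathcal C_\beta$ with $\beta\ge1$, and put $n_N=\lfloor N^{\gamma/(\gamma+2)}\rfloor$.*

*(a) There are a constant $C_0$ and a reference-based detector with $K\lceil N^{1/(\gamma+2)}\rceil$ equal-width bins that succeeds whenever $n\le n_N$ and $\mathcal D(S_P,S_Q)\ge C_0/n$.*

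*(b) Let $k=o(N^{1/(\gamma+2)})$ and fix any $C_0$. For large $N$, some pair with $\mathcal D(S_P,S_Q)\ge C_0/n_N$ defeats every $k$-bin detector at length $n_N$. The quantizer may depend on the references and on the kernels.*

*(c) Let $\beta\le3$, fix any $C_0$, and let $n$ be large. Suppose a reference-based detector, quantized or not, succeeds at length $n$ on all pairs with $\mathcal D(S_P,S_Q)\ge C_0/n$. Then $n\lesssim n_N$, with a constant that also depends on $C_0$.*

**Comparison with the $N^{1/5}$ Rule.** Chen & Khisti obtain their exponent by balancing upper bounds on the error of a divergence estimate. Corollary 3.5 concerns detection itself, and it gives the exponent $1/5$ exactly when $\beta\ge3$. For $\beta=1$ it gives $1/3$. In that case, at length $n_N$, Theorem 3.4(b) shows that $N^{1/5}$ bins require separation at least of order $N^{-11/45}$, whereas order $N^{1/3}$ bins reach $N^{-1/3}$.

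## 4 Conclusion

Sharing one partition across the rows of a Markov kernel makes binning far more expensive than it is for independent data. Lipschitz continuity in total variation gives only a logarithmic discretization rate. Smoothness in both variables restores polynomial bin counts, and its benefit ends at three derivatives.

**Limitations.** These are worst-case results in an idealized model, and they do not contradict SurpMark's experiments. Our tight lower bounds use rare transitions, although Example 3.1 does not. The upper bounds use a linear score of the transition counts, and we do not prove that SurpMark's own statistic attains them. For $\beta>3$, we determine the critical bin count but not the exact text length below it.

## Appendix A: Theoretical Analysis

Unmarked norms are $L^2$ norms, and $|U|$ is the Lebesgue measure of a set $U$.

### A.1 Auxiliary Results from Literature

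**Divergences.** The function $\sqrt T$ is a metric and satisfies data processing (Le Cam, 1986). With $H^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, we have $H^2\le T\le2H^2\le2\,\mathrm{KL}$. Also $\mathrm{GJS}\asymp T$, since the ratio of their generators extends to a positive continuous function on $[0,\infty]$.

Since $T(\rho_Q\otimes S_P,\mu_P)=T(\rho_Q,\rho_P)\le T(\mu_P,\mu_Q)$, the triangle inequality gives

$$\mathcal D(S_P,S_Q)\asymp T(\rho_Q\otimes S_P,\mu_Q)\le4T(\mu_P,\mu_Q).\tag{2}$$

The same holds with $M,\pi,\nu$ in place of $S,\rho,\mu$.

**Variance.** If two $\sigma$-fields have uniform mixing coefficient $\varphi$, then variables measurable with respect to them satisfy $|\mathrm{Cov}(X,Y)|\le2\sqrt\varphi\,\|X\|\|Y\|$ (Ibragimov, 1962). Our sources have $\varphi\le2^{-r}$ at lag $r$. Hence, for every $f$,

$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^nf(a_{i-1},a_i)\Big)\lesssim\frac1n\,\mathbb Ef(a_0,a_1)^2.\tag{3}$$

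The next two lemmas adapt known arguments.

**Lemma A.1.** *If $\Pi$ averages over the cells of a partition of $[0,1]$ into at most $k$ cells, then $\sum_i\|\Pi r_i\|^2\le2\log k$.*

*Proof.* Let $Z$ be the cell of a uniform point. Pinsker's inequality gives $I(r_i;Z)\ge\frac12\|\Pi r_i\|^2$. The $r_i$ are independent, so $\sum_iI(r_i;Z)\le H(Z)\le\log k$. ∎

**Lemma A.2.** *Let $\hat\nu_P,\hat\nu_Q$ be fixed laws on $[k]^2$ with $\hat T=T(\hat\nu_P,\hat\nu_Q)>0$. Suppose $T(\hat\nu_\bullet,\nu_\bullet)\le\hat T/64$ for both sources. Put $f=(\hat\nu_P-\hat\nu_Q)/(\hat\nu_P+\hat\nu_Q)$, with $0/0=0$. The test that chooses $P$ when $\sum_{i\le n}f(a_{i-1},a_i)>0$ has both errors $O(1/(n\hat T))$.*

*Proof.* We have $|f|\le1$, $\sum f\hat\nu_P=\hat T/2$ and $\sum f^2\hat\nu_P\le\hat T$. The inequality $\nu_P\le2\hat\nu_P+2(\sqrt{\nu_P}-\sqrt{\hat\nu_P})^2$ gives $\sum f^2\nu_P\le3\hat T$. By Cauchy–Schwarz,

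$$\Big|\sum f(\nu_P-\hat\nu_P)\Big|\le\sqrt{4\hat T\cdot\hat T/64}=\hat T/4.$$

So $f$ has mean at least $\hat T/4$ under $P$. Apply (3) and Chebyshev's inequality. The case of $Q$ is symmetric. ∎

Taking $\hat\nu_\bullet=\nu_\bullet$ gives

$$n(P,Q,q_k)\lesssim1/T(\nu_P,\nu_Q).\tag{4}$$

### A.2 Auxiliary Results

A quantizer partitions each of $A$ and $B$ into at most $k$ cells. After rescaling, these are two partitions of $[0,1]$. Let $\bar G_\bullet$ be the average of $G_\bullet$ over products of their cells, ignoring null cells, and define $\bar g_\bullet$ correspondingly. Put

$$\mathcal E=t\int\frac{(\bar G_P-\bar G_Q)^2}{1+\bar G_Q}.$$

**Lemma A.3.** *For the sources (1), the KL divergence between the two laws of $a_0,\dots,a_n$ is at most $n\mathcal E$. Consequently,*

$$n(P,Q,q_k)\ge\frac1{2\mathcal E},\qquad T(\nu_P,\nu_Q)\le2\mathcal E,\qquad \mathcal D(M_P,M_Q)\lesssim\mathcal E.$$

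*Proof.* We give the detector more information. If $s_i\notin A\cup B$, let $Y_i=s_i$. Otherwise, let $Y_i$ record $a_i$ and which of $A,B$ contains $s_i$.

Consider first the stationary chain with kernel $W$. Its path density is a function of $Y$, because $u$ is constant on $A\cup B$. Given $Y$, the coordinates that lie in $A\cup B$ are therefore independent and uniform on their cells.

Relative to this chain, source $\bullet$ has likelihood ratio $\prod_i(1+g_\bullet(s_{i-1},s_i))$. Only transitions from $A$ to $B$ contribute. Their positions are determined by $Y$, and no two of them share a coordinate. So the likelihood ratio of $Y$ is $\prod_i(1+\bar g_\bullet(s_{i-1},s_i))$. By stationarity, the KL divergence between the two laws of $Y$ equals

$$\frac{nt}{256}\int(1+\bar G_P)\log\frac{1+\bar G_P}{1+\bar G_Q}.$$

This is at most $n\mathcal E$, since KL is bounded by the chi-square divergence. Data processing proves the first claim.

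A successful test requires total variation at least $1/2$, and hence KL at least $1/2$. The last two bounds follow from the case $n=1$ and (2). ∎

**Lemma A.4.** *Let $k\ge2$.*

*(i) The digit pattern lies in $\mathcal C_{\rm TV}$ and has $\mathcal D(S_P,S_Q)\asymp t$. Every quantizer has $\mathcal E\le t\min\{1,2\log k/m\}$. Every interval quantizer has $\mathcal E\le tk2^{-\ell}$.*

*(ii) For every $\omega$, the sign pattern lies in $\mathcal C_\beta$ and has $\mathcal D(S_P,S_Q)\asymp t$. Every quantizer has $\mathcal E\le t$, and every interval quantizer has $\mathcal E\le4tk^2/m^2$. For some $\omega$, every quantizer has*
$$\mathcal E\le t\,(16m\log k+2k^2)/m^2.$$

*(iii) The valley pattern lies in every $\mathcal C_\beta$ and has $\mathcal D(S_P,S_Q)\gtrsim\eta^{3/2}$. Every quantizer has $\mathcal E\le2\pi k\eta^2$.*

*Proof.* **Membership and separation.** For the digit pattern, $|\partial_x(tg_P)|\lesssim tm=1$. For the sign pattern, $tg_P$ has Hölder norm $O(tm^\beta)=O(1)$. For the valley pattern, derivatives of each order are bounded uniformly in $\eta$. None of these bounds involves $L$, so membership follows for large $L$.

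The stationary laws coincide, so

$$\mathcal D(S_P,S_Q)\asymp T(\mu_P,\mu_Q)=\frac t{256}\int\frac{(G_P-G_Q)^2}{2+G_P+G_Q}.\tag{5}$$

In (i) and (ii), $\|G_P\|$ equals $\|\phi\|$ and $\|\phi\|^2$ respectively. Thus (5) has order $t$, and $\mathcal E=t\|\bar G_P\|^2\le t$. In (iii), consider $\xi,\zeta\in[\frac18,\frac38]$ with $|\xi-\zeta|\le\sqrt\eta$. This set has area of order $\sqrt\eta$. On it, the numerator in (5) has order $\eta^2$ and the denominator is $O(\eta)$.

**Digit pattern.** Averaging over $\zeta$ alone gives $\|\bar G_P\|^2\le m^{-1}\sum_{i\le m}\|\Pi r_{i+\ell}\|^2$, and Lemma A.1 applies. For an interval $V$, we have $|\int_Vr_{i+\ell}|\le\min\{|V|,2^{-\ell}\}$. Interval partitions therefore have $\|\Pi r_{i+\ell}\|^2\le k2^{-\ell}$.

**Sign pattern, interval bins.** An interval $U$ partially covers at most two intervals of the $1/m$ grid. Hence $\sum_i|\int_U\phi_i|\le\min\{|U|,2/m\}$, and the square of this sum is at most $2|U|/m$. Each product cell thus contributes

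$$\frac{(\int_{U\times V}G_P)^2}{|U||V|}\le\frac4{m^2}$$

to $\|\bar G_P\|^2$. There are at most $k^2$ such cells.

**Sign pattern, arbitrary bins.** Let $\xi$ be uniform, and let $I$ be the index of its grid interval. Draw a sign $\varepsilon$ with conditional mean $\phi_I(\xi)$. Then $(I,\varepsilon)$ is uniform on $\Omega=[m]\times\{\pm1\}$. Construct $(I',\varepsilon')$ independently from $\zeta$. Now $\bar G_P$ is the conditional mean of $\omega_{II'}\varepsilon\varepsilon'$ given the two cell labels.

The joint law of these discrete variables can be realized with labels $F(I,\varepsilon)$ and $F'(I',\varepsilon')$, where $F,F':\Omega\to[k]$ are random maps independent of their arguments. Conditioning also on the maps can only increase the norm. Therefore

$$\|\bar G_P\|^2\le\max_{F,F'}\big\|\mathbb E[\omega_{II'}\varepsilon\varepsilon'\mid F(I,\varepsilon),F'(I',\varepsilon')]\big\|^2,$$

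where the maximum is over the $k^{4m}$ deterministic pairs of maps.

For a fixed pair, this squared norm equals $m^{-2}|\Theta\omega|^2$ for a linear map $\Theta:\mathbb R^{m^2}\to\mathbb R^{k^2}$ of operator norm at most one. Take $\omega$ uniform, and let $Z$ be standard Gaussian in $\mathbb R^{k^2}$. Using $\cosh z\le e^{z^2/2}$,

$$\mathbb Ee^{|\Theta\omega|^2/4}=\mathbb Ee^{\langle Z,\Theta\omega\rangle/\sqrt2}\le\mathbb Ee^{|\Theta^\top Z|^2/4}\le2^{k^2/2}.$$

Summing over all pairs of maps shows that some $\omega$ has $|\Theta\omega|^2\le16m\log k+2k^2$ for all of them.

**Valley pattern.** Let $\varrho$ be the distance from $\xi-\zeta$ to the nearest integer. Then $1+G_Q\ge\sin^2\pi(\xi-\zeta)\ge4\varrho^2$. For fixed $\zeta$, the average of $\varrho^2$ over $\xi$ in any set $U$ is at least $|U|^2/12$, with equality for a centered arc. So on a product cell $U\times V$,

$$1+\bar G_Q\ge\operatorname{avg}_{U\times V}\big(\varrho^2+|U|^2/4\big).$$

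Apply Jensen's inequality to the reciprocal and sum over $V$:

$$\int_{U\times[0,1]}\frac1{1+\bar G_Q}\le|U|\int_{\mathbb R}\frac{dz}{z^2+|U|^2/4}=2\pi.$$

Finally, sum over $U$ and use $|\bar G_P-\bar G_Q|\le\eta$. ∎

The next lemma is the source of the exponent three in the upper bounds.

**Lemma A.5.** *Let $2<\beta\le3$. If $f:\mathbb R\to[0,\infty)$ is supported in $[-1,2]$ and has $\beta$-Hölder norm $O(1)$, then $\int(\tau^2f''-f)_+\lesssim\tau^\beta$ for every $\tau>0$.*

*Proof.* It suffices to bound the integral over each component $J$ of $\{f''>0\}$ by $O(\tau^\beta|J|)$. Since $f''$ vanishes at the endpoints of $J$, we have $f''\le\Lambda:=C|J|^{\beta-2}$ on $J$. This settles the case $|J|\le\tau$.

Suppose $|J|>\tau$. On $J$, the integrand vanishes outside $J'=\{x\in J:f(x)<\Lambda\tau^2\}$, which is an interval by convexity. If $[x-\tau,x+\tau]\subset J'$, convexity and $f\ge0$ give $|f'(x)|\le\Lambda\tau$. So the integral of $f''$ over such $x$ is at most $2\Lambda\tau$. The rest of $J'$ has length at most $2\tau$. Therefore

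$$\int_J(\tau^2f''-f)_+\le4\Lambda\tau^3\lesssim\tau^\beta|J|\,(\tau/|J|)^{3-\beta}\le\tau^\beta|J|.\qquad∎$$

For a pair in $\mathcal C_\beta$, the identity $\rho_\bullet(y)=\int S_\bullet(y|x)\rho_\bullet(dx)$ gives each stationary density a nonnegative extension of Hölder norm at most $L$. The pair densities thus have nonnegative extensions of norm $O(1)$. Multiplying by a smooth cutoff, we may take these to be supported in $[-1,2]^2$. Write $\sigma$ for their sum and $d$ for their difference, so that $|d|\le\sigma$ and $T(\mu_P,\mu_Q)=\int_{[0,1]^2}d^2/\sigma$.

**Lemma A.6.** *Let $1\le\beta\le3$. There are a constant $C_1$ and an absolute integer $K\ge2$ with the following property. Tile $[0,1]^2$ by closed squares $R$ of side $h$, and put $D_R=\max_R|d|$. Call $R$ active if $\max_R\sigma\le8\min_R\sigma$ and $D_R>C_1h^\beta$. Then:*

*(i) The integral of $|d|$ over the inactive squares is $O(h^\beta)$.*

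*(ii) The $K\times K$ subdivision of each active square $R$ contains a subsquare $R'$ on which $d$ has constant sign and $|d|\ge D_R/2$.*

*Proof.* (i) Squares with $D_R\le C_1h^\beta$ contribute $O(h^\beta)$ in total. It remains to integrate $\sigma$ over the squares with $\max\sigma>8\min\sigma$.

Put $\lambda=\max\{0,\partial_{xx}\sigma,\partial_{yy}\sigma\}$ if $\beta>2$, and $\lambda=0$ otherwise. Let $z,z_0\in R$, and let $v$ be parallel to an axis with $|v|\le h$. Taylor's formula gives

$$\sigma(z+v)+\sigma(z-v)\le2\sigma(z)+h^2\lambda(z_0)+O(h^\beta).$$

We may drop the term $\sigma(z-v)\ge0$. Any two points of $R$ are joined by two such steps, so

$$\max_R\sigma\le4\min_R\sigma+3h^2\lambda(z_0)+O(h^\beta).$$

On a square with $\max\sigma>8\min\sigma$, this yields $\sigma\le6h^2\lambda+O(h^\beta)$ at every point. The case $\beta\le2$ follows. For $\beta>2$, double this inequality and subtract $\sigma$ to obtain

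$$\sigma\le(12h^2\partial_{xx}\sigma-\sigma)_++(12h^2\partial_{yy}\sigma-\sigma)_++O(h^\beta).$$

Now integrate, applying Lemma A.5 on each horizontal and each vertical line.

(ii) On $R$, the function $d$ is within $O(h^\beta)$ of a polynomial of degree at most two. For large $C_1$, the error is at most $D_R/8$, so the polynomial is bounded by $9D_R/8$ on $R$. Norms on quadratic polynomials are equivalent, so for a large absolute $K$ it oscillates by at most $D_R/4$ on each subsquare. Then $d$ oscillates by at most $D_R/2$ there. Choose a subsquare containing a maximizer of $|d|$. ∎

### A.3 Proof of Example 3.1

Write $S_P=1+G$. Then $|G|\le\pi^2/24<1/2$, which gives the density bounds and the mixing condition. The row and column integrals of $G$ vanish, so both stationary laws are uniform. Orthonormality of the $r_i$ gives

$$\|G(x,\cdot)-G(x',\cdot)\|^2\le\frac{\pi^2}4|x-x'|^2\sum_ii^{-2},$$

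so $L=2$ suffices.

Let $\bar G$ be the average of $G$ over products of bins. The divergence lost is $\int f(1+G)-\int f(1+\bar G)$. By strong convexity of $f$ on $[\frac12,\frac32]$, this is at least a constant times $\|G-\bar G\|^2$. Comparing with averaging over $y$ alone,

$$\|G-\bar G\|^2\ge\frac1{32}\sum_ii^{-4}\big(1-\|\Pi r_i\|^2\big).$$

Keep the terms with $i\le b=\lceil4\log k\rceil$. By Lemma A.1, the right side is at least $b^{-4}(b-2\log k)/32\ge b^{-3}/64$. ∎

### A.4 Proof of Theorem 3.2

**Lower bound.** Take the digit pattern with $m=\lceil C'\log k\rceil$. By Lemmas A.3 and A.4, $\mathcal D(S_P,S_Q)\asymp1/m$, while every quantizer has $\mathcal D(M_P,M_Q)\lesssim1/(C'm)$. Choose the constant $C'$ large.

**A continuity estimate.** For densities $p,p'$, GJS equals a constant minus $\int\psi(wp,(1-w)p')$, where

$$\psi(a,b)=a\log(1+b/a)+b\log(1+a/b).$$

This function is increasing and concave in each argument, vanishes on the axes, and is at most $2\sqrt{ab}$. Hence $|\psi(a,b)-\psi(\tilde a,b)|\le2\sqrt{|a-\tilde a|\,b}$. By Cauchy–Schwarz, moving either distribution by $\epsilon$ in total variation changes GJS by at most $\sqrt{2\epsilon}$.

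**The quantizer.** GJS is bounded, so assume $k\ge2^{10}$ and put $m=\lfloor(\log_2k)/10\rfloor$. Divide $[0,1]$ into $m^2$ equal intervals $I_j$, grouped into $m$ blocks of $m$ consecutive intervals. Let $p_j,p_j'$ be the densities of the two rows at the midpoint of $I_j$, with respect to one measure dominating all these rows. Define

$$v=p_1+p_1'+\sum_{j<m^2}\big(|p_{j+1}-p_j|+|p'_{j+1}-p'_j|\big),\qquad\text{so that}\quad\int v\le2+4L.$$

For block $i$, put $U_i(y)=\lceil m\max_{j\in\text{block }i}p_j(y)/v(y)\rceil$, with $0/0=0$. Define $U_i'$ from the $p_j'$ in the same way. The quantizer records the interval containing $y$ and the vectors $U(y),U'(y)$.

The indices attaining the block maxima increase with $i$. Allowing one unit for each rounding, we get

$$U_1+\sum_{i<m}|U_{i+1}-U_i|\le2m.$$

At most $2^m\binom{3m}m\le16^m$ integer vectors satisfy this. So the quantizer has at most $m^2256^m\le k$ bins.

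**Loss in one row.** Fix $j$ in block $i$. Put $\hat p=vU_i/m\ge p_j$ and $\hat p'=vU_i'/m\ge p_j'$. The excess $\hat p-p_j$ is at most $v/m$ plus the variation within the block. Its integral is therefore at most $(2+6L)/m$, and the same holds for $\hat p'-p_j'$.

Let $\bar p=wp_j+(1-w)p_j'$ and $\tilde p=w\hat p+(1-w)\hat p'$. GJS is the mutual information between $y$ and a source label with prior $w$. The ratio $w\hat p/\tilde p$ depends only on the bin, and its log loss as a predictor of the label is at least that of the true posterior given the bin. So the GJS lost in row $j$ lies between zero and

$$\int wp_j\log\frac{p_j\tilde p}{\hat p\,\bar p}+(1-w)p_j'\log\frac{p_j'\tilde p}{\hat p'\bar p}\ \le\ \int\bar p\log\frac{\tilde p}{\bar p}\ \le\ \int(\tilde p-\bar p)\ \lesssim\ \frac1m.$$

**Aggregation.** For $x\in I_j$, the row $S_\bullet(\cdot|x)$ is within $L/m^2$ of the midpoint row in total variation. For a bin $a\subset I_j$, the row $M_\bullet(\cdot|a)$ is within $L/m^2$ of the quantized midpoint row. By the continuity estimate, replacing every row by its midpoint row changes each aggregate by $O(1/m)$. Both aggregates then give row $j$ the weight $\rho_Q(I_j)$, so they differ by $O(1/m)$. ∎

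### A.5 Proof of Theorem 3.3

**The inequality.** We may assume $\beta\le3$, since higher Hölder norms control the norm of order three. Apply Lemma A.6 with $h=K/k$. As $d^2/\sigma\le|d|$, the inactive squares contribute $O(h^\beta)$ to $T(\mu_P,\mu_Q)$. On an active square,

$$\int_R\frac{d^2}\sigma\le\frac{8|R|D_R^2}{\max_R\sigma}\le32K^2\,\frac{(\int_{R'}d)^2}{\int_{R'}\sigma}.$$

The last fractions are distinct terms of $T(\nu_P,\nu_Q)$. Summing proves the inequality.

**Optimality.** For $\beta\le3$, use the sign pattern with $m=C'k$, where $C'$ is a large integer, and the matrix from Lemma A.4(ii). For $\beta>3$, use the valley pattern with $\eta=(C'k)^{-2}$. In both cases $T(\mu_P,\mu_Q)\gtrsim(C'k)^{-\gamma}$, and every quantizer has $T(\nu_P,\nu_Q)\lesssim T(\mu_P,\mu_Q)/C'$. Given any $c>0$, a large $C'$ therefore forces a remainder of order at least $k^{-\gamma}$. ∎

### A.6 Proof of Theorem 3.4

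**Lower bounds.** Apply Lemmas A.3 and A.4, with the constants below chosen so that $\mathcal D(S_P,S_Q)\ge\delta$.

- For (a), use the digit pattern with $m=\lfloor c/\delta\rfloor$. For interval quantizers, let $\ell\to\infty$.
- For (b), use the sign pattern with $m=\lfloor c\delta^{-1/\beta}\rfloor$.
- For (c), the same sign pattern gives $n^*\gtrsim1/\delta$. The valley pattern with $\eta=C\delta^{2/3}$ gives $n^*\gtrsim\delta^{-4/3}/k$.

The unquantized digit and sign patterns have KL divergence $O(\delta)$ per transition. So order $1/\delta$ is necessary without quantization too. Its sufficiency follows from the upper bounds with large $k$.

By (4), it remains to construct quantizers for which $T(\nu_P,\nu_Q)$ is large.

**Interval quantizers for $\mathcal C_\beta$.** By (2) and Theorem 3.3, some $k_0\asymp\kappa$ equal-width bins give $T(\nu_P,\nu_Q)\gtrsim\delta$. Select $b=\min\{k_0,\lfloor(k-1)/2\rfloor\}\ge2$ of these bins uniformly at random, and merge each gap between them. At most $k$ intervals remain. Each term of $T(\nu_P,\nu_Q)$ survives unchanged with probability at least $b(b-1)/k_0^2$. Hence some selection has

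$$T(\nu_P,\nu_Q)\gtrsim\delta\min\{1,k^2/\kappa^2\}.\tag{6}$$

**Arbitrary quantizers.** Let $\beta\le3$. For $\mathcal C_{\rm TV}$, read $\beta=1$ and $\kappa=1/\delta$. We will find a quantizer with

$$T(\nu_P,\nu_Q)\gtrsim\delta\min\{1,(\log k)/\kappa\}.\tag{7}$$

Together, (6) and (7) give all the stated upper bounds.

For a function $F$ with values in $\{-1,0,1\}$, define

$$\Phi_j(F;\mu,\mu')=2^{-j}\int F\,d(\mu-\mu')-\frac{4^{-j}}{64}\int|F|\,d(\mu+\mu').$$

For finitely many such $F_j$, the function $f=\sum_j2^{-j}F_j$ satisfies $f^2\le4\sum_j4^{-j}|F_j|$. Completing the square gives

$$\sum_j\Phi_j(F_j;\mu,\mu')\le\int f\,d(\mu-\mu')-\frac1{256}\int f^2\,d(\mu+\mu')\le64\,T(\mu,\mu').\tag{8}$$

Let $m=\lceil C'\kappa\rceil$ with $C'$ large. For $0\le j\le J=\lfloor6\log_2m\rfloor$, put $m_j=\lceil m2^{-j/6}\rceil$. Then

$$\sum_{j\le J}m_j\lesssim m,\qquad\sum_{j\le J}2^{-j}m_j^{-\beta}\lesssim m^{-\beta},\qquad4^{-J}\lesssim m^{-\beta}.\tag{9}$$

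An *item* is a function $1_I(x)e(y)$ together with a level $j$, where $I$ is an interval and $e$ takes values in $\{-1,0,1\}$. For each class, we construct $O(m)$ items with nonnegative scores of total $\Omega(\delta)$. Items of the same level will have disjoint intervals, so their sum is a valid $F_j$ in (8).

**Case 1: Smooth kernels.** Let $E_j=\{2^{-j-1}\sigma<|d|\le2^{-j}\sigma\}\subset[0,1]^2$, and apply Lemma A.6 with $h=1/m_j$. The inactive squares contribute $O(2^{-j}m_j^{-\beta})$ to $\int_{E_j}d^2/\sigma$.

An active square $R$ that meets $E_j$ has $\max_R\sigma\le16\cdot2^jD_R$. Therefore

$$\Phi_j\big(\mathrm{sgn}(d)1_{R'};\mu_P,\mu_Q\big)\ge\frac{2^{-j}D_R|R'|}4\ge\frac1{4K^2}\int_{R\cap E_j}\frac{d^2}\sigma.$$

Group these signed subsquares by their $x$-side. This gives at most $Km_j$ items of level $j$, each scored by $\Phi_j(\,\cdot\,;\mu_P,\mu_Q)$. The levels beyond $J$ contribute $O(4^{-J})$ to $T(\mu_P,\mu_Q)$. By (9) and (2), the total score is at least

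$$\frac{T(\mu_P,\mu_Q)}{4K^2}-O(m^{-\beta})\gtrsim\delta.$$

If a quantizer records both $1_I$ and $e$, the score of that item is unchanged when computed from $\nu_P,\nu_Q$. By (8), $T(\nu_P,\nu_Q)$ is at least a constant times the total score of the recorded items.

**Case 2: Kernels Lipschitz in total variation.** At level $j$, divide $[0,1]$ into $m_j$ equal intervals. For each of them, put

$$\Gamma_{j,I}=\sup_e\ \inf_{x',x''\in I}\Phi_j\big(e;S_P(\cdot|x'),S_Q(\cdot|x'')\big)\ge0.$$

Choose an $e$ attaining at least half of the supremum, and give the item $1_I(x)e(y)$ the score $\rho_Q(I)\Gamma_{j,I}/2$.

To bound the total score, fix $x$. Let $\theta$ be the density of the difference of the two rows at $x$ with respect to their sum $\sigma_x$. Take $e=\mathrm{sgn}\,\theta$ on $E_j=\{2^{-j-1}<|\theta|\le2^{-j}\}$, and $e=0$ elsewhere. At these two rows, $\Phi_j(e)\ge\frac14\int_{E_j}\theta^2d\sigma_x$. Moving the rows within the level-$j$ interval $I_j(x)$ that contains $x$ changes $\Phi_j(e)$ by $O(2^{-j}/m_j)$. By (9),

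$$\sum_{j\le J}\Gamma_{j,I_j(x)}\ge\tfrac14T\big(S_P(\cdot|x),S_Q(\cdot|x)\big)-O(1/m).$$

Integrating against $\rho_Q$ shows that the total score is $\Omega(\delta)$.

Suppose a quantizer records $1_I$ and $e$. For each bin $a\subset I$, both $M_P(\cdot|a)$ and $M_Q(\cdot|a)$ are mixtures of quantized rows from $I$. Since $\Phi_j$ is linear in the pair of measures,

$$\Phi_j\big(1_I(x)e(y);\ \pi_Q\otimes M_P,\ \nu_Q\big)\ge\rho_Q(I)\Gamma_{j,I}/2.$$

By (8) and (2), $T(\nu_P,\nu_Q)$ is again at least a constant times the total score of the recorded items.

**Selection.** In either case, record the $\lfloor\log_6k\rfloor\ge1$ items of highest score, or all items if there are fewer. Each pair $(1_I,e)$ takes at most six values, so this uses at most $k$ bins. The recorded score is $\Omega(\delta\min\{1,(\log k)/m\})$, which proves (7). ∎

### A.7 Proof of Corollary 3.5

**(a)** Let $\hat\nu_\bullet$ be the empirical pair frequencies of the references. Applying (3) to the indicator of each pair of bins gives

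$$\mathbb E\,T(\hat\nu_\bullet,\nu_\bullet)\le\sum_{\nu_\bullet(a,b)>0}\frac{\mathrm{Var}\,\hat\nu_\bullet(a,b)}{\nu_\bullet(a,b)}\lesssim\frac{k^2}N\lesssim\frac1n.$$

So with probability at least $7/8$, both estimation errors are at most $C_2/n$ for a constant $C_2$. Since $k^{-\gamma}\le1/n$, Theorem 3.3 and (2) give $T(\nu_P,\nu_Q)\ge(cC_0-C)/n$.

For large $C_0$, the triangle inequality makes $n\hat T$ as large as we wish on this event. Conditionally on the references, Lemma A.2 then applies and gives errors at most $1/8$.

**(b)** Put $\delta=C_0/n_N$, so that $k=o(\kappa)$. The pairs used for Theorem 3.4(b) and (c) have $\mathcal E=o(\delta)$, uniformly over quantizers. The references have the same law under both hypotheses and are independent of the text. Conditionally on them, Lemma A.3 bounds the KL divergence by $n_N\mathcal E=o(1)$. So no test succeeds.

**(c)** Take the sign pattern with $m\asymp n^{1/\beta}$ and $t\asymp1/n$, with constants chosen so that its separation is at least $C_0/n$. Draw $\omega$ uniformly. The pattern divides $A\times B$ into $m^2$ squares. Let $E$ be the event that no transition of the test text shares one of these squares with another test transition or with a transition of the machine reference.

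When the text comes from $P$, the joint density of the data has an extra factor $1+g_P$ for each test transition. On $E$, each nontrivial such factor involves a sign $\omega_{ij}$ that appears nowhere else, so it averages to one. The two mixture laws therefore agree on $E$. Their total variation distance is at most the probability of $E^c$ when the text comes from $Q$.

Under either source, a transition lies in a given square with probability $t/(16m)^2$. Adjacent transitions cannot share a square. For nonadjacent test transitions, conditioning on the earlier one at most doubles this probability, because $W\le2$. A union bound gives

$$\Pr(E^c)\le\frac{n(N+n)t^2}{m^2}\lesssim\frac{N+n}{n^{1+2/\beta}}.$$

Success for every $\omega$ requires this to be at least $1/2$. For large $n$, it follows that $N\gtrsim n^{1+2/\beta}$, which is the claim. ∎
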